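\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rp}{\mathcal R_p}
\newcommand{\Cp}{\mathcal C_p}
\newcommand{\Aff}{\mathcal A}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}

\title{Learning the Effective Sample Size:\\ Instance-Optimal Confidence Intervals for Heavy-Tailed Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-sample confidence intervals for the mean of a heavy-tailed distribution. Existing constructions must be given a bound on a moment, on the asymmetry, or on the ``effective sample size'' of the distribution. We show that a condition on the shape of the tails makes this input unnecessary. The condition covers the Pareto, Student, lognormal, gamma and Weibull families at all parameter values with a finite mean, and it holds far enough in the tail for every von Mises distribution with extreme value index below one. We determine the shortest possible length of an honest interval at each individual distribution of the class, up to absolute constants in the length and the sample size. We then construct a single explicit interval that learns the effective sample size from the data. It is honest for every $n$, adapts to the unknown number of moments, and is asymptotically equivalent to Student's interval when more than two moments exist. Adaptation has a price only for tails close to having an infinite mean, and we find its exact order: the evidence needed for a bounded interval grows from $\log(1/\delta)$ to $\log(1/\delta)+\sqrt{\log(1/\delta)\log n}$.
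\end{abstract}

\section{Introduction}

For heavy-tailed data, estimating a mean is much easier than attaching an error bar to it. A finite variance $\sigma^2$ suffices to estimate $\mu$ within $C\sigma\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$ \cite{catoni,dllo}. Under the same assumption, no bounded confidence interval is valid \cite{bs}.

Hammouda, Minsker and Ndaoud \cite{hmn} measure this gap by a parameter $\alpha$, the share of the variance that a sample of size $n$ can see. Over the class $\mathcal P_\alpha$ where this share is at least $\alpha$, the optimal length is $\sigma\sqrt{\log(1/\delta)/(n\alpha)}$. They also prove that the effective sample size $n\alpha$ cannot be learned. The statistician must supply $\alpha$, and a cautious choice lengthens the interval even for well-behaved data. Other finite-sample constructions have a similar input: approximate symmetry of block means \cite{dllo}, a bound on the support \cite{rw}, on the kurtosis \cite{dgg} or on a moment \cite{rm}, or a bound on the variance lost by truncation \cite{rubtsov}.

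This paper asks whether the input can be removed. Is there a large class, containing the usual heavy-tailed models with no restriction on their parameters, over which one interval is honest and is as short at each distribution as that distribution allows? We give such a class, find the optimal length at each of its members, and determine how closely one interval can attain all these lengths.

Our approach draws on several earlier ideas. In nonparametric function estimation, adaptive inference becomes possible under self-similarity \cite{gn} or shape constraints \cite{clx}. From \cite{clx} we take the benchmark of an honest interval tailored to a single distribution. Instance-wise results for point estimation of the mean are in \cite{dlsv}. Our class contains the tails with increasing generalized failure rate \cite{lariviere}, and the use of spacings to obtain conservative confidence limits under a monotone failure rate goes back to \cite{bp}. Peng \cite{peng} and M\"uller \cite{muller} combine a central average with an extreme value model for the tails. Their guarantees are asymptotic and assume a rate of convergence to a Pareto tail. We need no such rate, and our coverage statement holds for every $n$.

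\subsection{Notation}

Throughout, $0<\delta\le 1/10$, $L=\log(1/\delta)$ and $0<p\le1/4$. The letters $c,C$ denote positive absolute constants whose values may change. For an atomless variable $X\sim P$, put
\[
S(x)=\PP(X>x),\quad q(u)=\sup\{x:S(x)\ge u\},\quad m=q(p),\quad x^*=\sup\{x:S(x)>0\}.
\]
These objects describe the right tail. When both tails appear, the subscript $+$ refers to $X$ and the subscript $-$ to $-X$. \emph{Clipping} $X$ to $[a,b]$ means replacing it by $(X\vee a)\wedge b$. We write $V(\tau)$ for the variance of $X$ clipped to $[-q_-(\tau),q_+(\tau)]$, and $v_r=(\E|X-\mu|^r)^{1/r}$. An interval is \emph{honest} over a class if it covers the mean with probability at least $1-\delta$ under each member. Intervals may be unbounded.

\section{When can the effective sample size be learned?}
\label{sec:main}

Suppose that $S(x)=p\exp(-\int_m^x h)$ on $[m,x^*)$, for a hazard rate $h:(m,x^*)\to(0,\infty)$. The \emph{local tail index} at $x$, seen from an origin $z<x$, is
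\[
\gamma_z(x)=\frac1{(x-z)h(x)}.
\]
It equals $\gamma$ where $S(x)$ is proportional to $(x-z)^{-1/\gamma}$. The value $\gamma=1$ separates finite from infinite means. We require that the index does not increase while it is above one, and that once it is below one, its distance from one never falls by more than half.

\begin{definition}
Let $\psi(g)=\max\{g,(1+g)/2\}$. The class $\Rp$ consists of the atomless laws with finite mean such that both $X$ and $-X$ have a hazard rate as above, with
\begin{equation}\label{eq:shape}
\gamma_z(y)\le\psi(\gamma_z(x))\qquad\text{for all }m\le z<x<y<x^*.
\end{equation}
The subclass $\Cp$ is obtained by replacing $\psi$ with the identity.
\end{definition}

If $\gamma_z$ is nonincreasing, then so is $\gamma_{z'}$ for $z'>z$. Membership in $\Cp$ therefore means that, in each tail, $\log S(x)$ is a concave function of $\log(x-m)$. Both classes are invariant under changes of location and scale, and they grow as $p$ decreases. The central mass $1-2p$ only has to be atomless.

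\begin{proposition}\label{prop:examples}
Let $P$ be atomless with a finite mean.

(a) If $Y$ has a log-concave density and $P$ is the law of $Y$, of $e^Y$, or of $e^Y$ times an independent symmetric sign, then $P\in\mathcal C_{1/4}$. This covers the Pareto, Student, lognormal, gamma, Weibull, Fr\'echet and Burr families.

(b) Suppose that each tail satisfies the von Mises condition \cite{dhf} with an index below one: $1/h$ is continuously differentiable near $x^*$ and $(1/h)'(x)\to\xi<1$ as $x\uparrow x^*$. Then $P\in\Rp$ for all sufficiently small $p$.
\end{proposition}

\textbf{Main contribution.} We measure the difficulty of inference at one distribution $P\in\Rp$ by
\[
\ell_n(P)=\inf\big\{r:\ \text{some interval $\widetilde C_n$, honest over $\Rp$, has }P^{\otimes n}(|\widetilde C_n|\le r)\ge1-\delta\big\}.
\]
The interval in this infimum may be designed with full knowledge of $P$. We express $\ell_n(P)$ through the clipped variance and the following parameter.

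\begin{definition}
Let $\bar\gamma_z(x)$ be the essential supremum of $\gamma_z$ on $(x,x^*)$. For $0<t\le p/100$ put $z_t=q(p-\sqrt{pt})$. The \emph{certifiable gap} of the right tail is
\[
\kappa(t)=\sup\Big\{\kappa\ge0:\ \E\Big[\big(1-\kappa-\bar\gamma_{z_t}(X)\big)_+^2\one\{X>z_t\}\Big]\ge t\Big\},\qquad\sup\emptyset=0.
\]
With the convention $1/0=\infty$, set
\[
\rho_P(\tau,t)=\sqrt{\tau V(\tau)}+\frac{\tau\,(q_+(\tau)-m_+)}{\kappa_+(t)}+\frac{\tau\,(q_-(\tau)-m_-)}{\kappa_-(t)}.
\]
\end{definition}

Informally, $\kappa(L/n)$ is the amount by which $n$ observations can prove the tail index to be below one. It lies in $[0,1]$ and is nonincreasing in $t$. Since $\bar\gamma_z$ is nonincreasing,
\begin{equation}\label{eq:gap}
\kappa(t)\ge1-\bar\gamma_{z_t}(q(u))-\sqrt{t/u}\qquad\text{for }0<u<p-\sqrt{pt}.
\end{equation}
For example, a nondecreasing hazard rate gives $1/\gamma_z(x)\ge\log(S(z)/S(x))$. The choice $u=p/10$ then yields $\kappa(t)\ge1/6$. To state the main result, let
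\[
t_n=\frac{L+\sqrt{L\log(e+np/L)}}{n}.
\]

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following properties.

\textbf{(i) Optimal length.} For every $P\in\Rp$ and $0<\tau\le cp$,
\[
\ell_n(P)\ge c\,\rho_P(\tau,\tau)\ \text{ if }n\le cL/\tau,\qquad
\ell_n(P)\le C\rho_P(\tau,\tau)\ \text{ if }n\ge CL/\tau.
\]

\textbf{(ii) Adaptation.} The interval $\wh C_n$ of Section \ref{sec:construction} depends only on the data, $\delta$ and $p$. It is honest over $\Rp$ for every $n$. If $CL/n\le\tau\le t\le cp$ and $t\ge Ct_n$, then for every $P\in\Rp$,
\[
\PP\big(|\wh C_n|\le C\rho_P(\tau,t)\big)\ge1-\delta.
\]

\textbf{(iii) Price of adaptation.} Let $np\ge CL$. For every interval $\widetilde C_n$ that is honest over $\Cp$, there is $P\in\Cp$ such that
\[
\kappa_\pm(ct_n)>0\qquad\text{and}\qquad\PP(|\widetilde C_n|=\infty)\ge1/2.
\]

\textbf{(iv) Efficiency.} Fix $\delta$ and $P\in\mathcal R_{p_0}$ with $v_r<\infty$ for some $r>2$. If $p=p_n\le p_0$ and $np_n/\log^2n\to\infty$, the endpoints of $\wh C_n$ are
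\[
\bar X_n\pm\Phi^{-1}(1-\delta/2)\,\sigma/\sqrt n+o_{\PP}(n^{-1/2}).
\]
\end{theorem}
\end{tcolorbox}

\begin{remark}
Assume $Ct_n\le cp$ and write $\kappa=\min_\pm\kappa_\pm(Ct_n)$.
\begin{enumerate}
\item[(a)] By part (ii) and Lemma \ref{lem:clip}(a), with probability at least $1-\delta$,
\begin{equation}\label{eq:moments}
|\wh C_n|\le\frac{C}{\kappa}\ \inf_{0<\beta\le1}v_{1+\beta}\Big(\frac Ln\Big)^{\beta/(1+\beta)}.
\end{equation}
For $\beta=1$ the bound is $C\sigma\sqrt{L/(n\kappa^2)}$. Thus $n\kappa^2$ acts as an effective sample size. The interval is given neither $\kappa$, nor $\beta$, nor a bound on $v_{1+\beta}$.

\item[(b)] If $\delta\le1/n$, then $t_n\le CL/n$. Parts (i) and (ii) then give $|\wh C_n|\le C\ell_{\lfloor cn\rfloor}(P)$ with probability $1-\delta$, for \emph{every} $P\in\Rp$. For arbitrary $\delta$ the same holds with $C/\kappa$ in place of $C$.

\item[(c)] An interval tailored to $P$ can be bounded once $\kappa_\pm(CL/n)>0$. By (ii) and (iii), the corresponding threshold for one interval serving all $P$ has exact order $t_n$. For fixed $\delta$ and $p$, the two thresholds differ by a factor of order $\sqrt{\log n}$.

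\item[(d)] A cautious choice of $p$, unlike a cautious choice of $\alpha$, costs nothing asymptotically. Take $p_n=n^{-1/2}$, $n\ge16$, and fix $\delta$. The interval is honest over $\mathcal C_{1/4}$ for every such $n$. It is also valid for each law in Proposition \ref{prop:examples}(b) from some $n_0(P)$ on. For all these laws $\kappa$ stays bounded away from zero as $n\to\infty$ (Lemma \ref{lem:origin}), so \eqref{eq:moments} holds with a bounded factor, and (iv) applies if $v_r<\infty$ for some $r>2$.
\end{enumerate}
\end{remark}

\textbf{Comparison with the variance gap.} Our classes are not contained in any $\mathcal P_\alpha$ with $\alpha>0$. Consider the Pareto law $S(x)=x^{-2-\eta}$, $x\ge1$, and let $\eta\downarrow0$ with $n$ fixed. The parameter of \cite{hmn} satisfies $\alpha\le\sqrt{n/L}\,\E|X-\mu|/\sigma\to0$, and the length $\sigma\sqrt{L/(n\alpha)}$ diverges. In contrast, \eqref{eq:gap} gives $\kappa\ge1/8$ when $t_n/p$ is small. Our interval then has length at most $C\sqrt{L\log(n/L)/n}$, uniformly in $\eta\in[0,1]$.

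Conversely, $\Rp$ excludes the mixtures with a remote atom that drive the impossibility result of \cite{hmn}. The two theorems are therefore consistent. A large invisible share of the variance does not by itself prevent adaptive inference, provided that the visible tail constrains the invisible one.

\begin{table}[ht]
\centering
\caption{Intervals for the mean with finite-sample coverage.}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Assumption & Input & Length & Reference\\
\midrule
finite variance & none & $\infty$ & \cite{bs}\\
$P\in\mathcal P_\alpha$ & $\alpha$ & $\sigma\sqrt{L/(n\alpha)}$ & \cite{hmn}\\
bounded kurtosis, or $v_r$ with $r>2$ & the bound & asymptotically Gaussian & \cite{dgg,rm}\\
$P\in\Rp$ & $p$, e.g.\ $n^{-1/2}$ & $\rho_P(CL/n,Ct_n)$ & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Roadmap of the proof of Theorem \ref{thm:main}.}
\begin{enumerate}
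\item \textbf{Bound the tail index from above.} The log-spacings of the sample are independent exponential variables multiplied by averages of the local index. A multiscale test gives an upper confidence bound, and \eqref{eq:shape} extends it beyond the data.
\item \textbf{Build the interval.} We clip about $L$ observations on each side, bracket the clipped mean, and add bounds for the two clipped tails.
\item \textbf{Perturb within the class.} Changes of the hazard rate that preserve \eqref{eq:shape} produce every term of $\rho_P$ as a lower bound.
\item \textbf{Spread the evidence over scales.} A random perturbation of the Pareto law with index one, on about $\sqrt{L\log n}$ scales, gives (iii).
\end{enumerate}

\section{Lower bounds through hypothesis testing}

Let $\Aff(P,P')=\int\sqrt{dP\,dP'}$. Call $P'\in\Rp$ a \emph{neighbour} of $P$ if $1-\Aff(P,P')\le200\tau$. Neighbours cannot be told from $P$ at error level $\delta$ with $cL/\tau$ observations. The next result says how far apart their means can be.

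\begin{proposition}\label{prop:modulus}
For $P\in\Rp$ and $\tau\le cp$,
\[
\omega:=\sup\{|\mu(P')-\mu(P)|:\ P'\text{ is a neighbour of }P\}\ge c\,\rho_P(\tau,\tau).
\]
If $P\in\Cp$, neighbours in $\Cp$ suffice.
\end{proposition}

By the last sentence, asking for honesty only over $\Cp$ would not improve the lower bound in (i).

Two-point comparisons do not detect the price of adaptation. Let $P_0$ be the Pareto law $S(x)=1/x$, $x\ge1$. It has an infinite mean and is a limit of members of $\Cp$. An honest interval that turns out bounded therefore rejects $P_0$ at level $\delta$.

\begin{proposition}\label{prop:test}
Let $np\ge CL$. For every event $A$ with $P_0^{\otimes n}(A)\le\delta$ there is $P\in\Cp$ with $\kappa_\pm(ct_n)>0$ and $P^{\otimes n}(A)<1/2$.
\end{proposition}

The factor $\sqrt{\log n}$ parallels the Gaussian problem of testing against a monotone signal \cite{wwg}. Here the monotone signal is the distance of the local index from one.

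\section{On the construction of an adaptive interval}
\label{sec:construction}

\subsection{An upper bound for the unseen tail}

Take $N$ observations $X_{(1)}>\dots>X_{(N)}$ and a number $\lambda\ge2$. Put $k=\lceil8\lambda\rceil$. If $Np<16k$, or if there are ties, set $\wh B=\infty$. Otherwise let
\[
M=\lfloor Np-\sqrt{2Np\lambda}\rfloor,\qquad\wh z=X_{(M)},\qquad b=X_{(k)},
\]
and let $J$ be the largest integer with $2^Jk\le Np/2$. Note that $M>Np/2$.

\begin{definition}
For $0\le j<J$ let $n_j=2^jk$, and let $\bar H_j$ be the average over $n_j\le i<2n_j$ of the log-spacings
\[
H_i=i\log\frac{X_{(i)}-\wh z}{X_{(i+1)}-\wh z}.
\]
Let $c_j=n_j\E(1-G_j/n_j)_+^2$, where $G_j$ is a sum of $n_j$ independent standard exponential variables. Define
\[
T(g)=\max_{0\le r<J}\sum_{j=0}^r\Big\{n_j\big(1-\bar H_j/g\big)_+^2-c_j\Big\},\qquad
\wh g=\sup\big\{g>0:T(g)\le4\sqrt{J\lambda}+2\lambda\big\},
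\]
and
\[
\wh B=\frac{4k}N\cdot\frac{b-\wh z}{(1-\wh g)_+}.
\]
\end{definition}

The $\bar H_j$ are local versions of Hill's estimator \cite{hill}. The function $T$ is nondecreasing, so $\wh g$ can be found by bisection. The maximum over $r$ lets the test ignore blocks where the index is still above $g$.

\begin{proposition}\label{prop:tail}
Let $P\in\Rp$ and $Np\ge16k$.

(a) With probability at least $1-3e^{-\lambda}$, $\int_b^\infty S(y)\,dy\le\wh B$.

(b) Suppose that $C(\lambda+\sqrt{J\lambda})/N\le t\le p/100$, $\kappa(t)>0$ and $k/(2N)\le\tau\le t$. With probability at least $1-8e^{-\lambda}$,
\[
S(b)\ge\frac k{2N},\qquad1-\wh g\ge\frac{\kappa(t)}2,\qquad\wh B\le\frac{16\,\tau\,(q(\tau)-m)}{\kappa(t)}.
\]
\end{proposition}

Applying the construction to $X$ and to $-X$ gives thresholds $a=X_{(N+1-k)}$ and $b=X_{(k)}$, together with bounds $\wh B_-$ and $\wh B_+$. We call this the \emph{tail step} at level $\lambda$.

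\subsection{The confidence interval}

We use two published results. Let $W_1,\dots,W_N$ be i.i.d.\ in $[a,b]$, with variance $\sigma_W^2>0$, sample mean $\bar W$ and unbiased sample variance $s^2$. By Theorems 4 and 10 of \cite{mp},
\begin{gather}
\PP(|\bar W-\E W|>\wh r)\le4e^{-\lambda},\qquad\text{where }\wh r=s\sqrt{\frac{2\lambda}N}+\frac{7(b-a)\lambda}{3(N-1)},\label{eq:eb}\\
\PP\Big(s>\sigma_W+(b-a)\sqrt{2\lambda/(N-1)}\Big)\le e^{-\lambda}.\label{eq:sd}
\end{gather}
The Berry--Esseen theorem for Student's statistic \cite{bg}, with $\E|W-\E W|^3\le(b-a)\sigma_W^2$, gives an absolute constant $A_0$ such that for all $y>0$,
\begin{equation}\label{eq:be}
\PP\big(|\bar W-\E W|>ys/\sqrt N\big)\le2(1-\Phi(y))+\frac{A_0(b-a)}{\sigma_W\sqrt N}.
\end{equation}

From now on, $\lambda=\log(40/\delta)$, so that $L\le\lambda\le3L$.

\textbf{The basic interval.} Split the available observations into two groups of equal size $N$, discarding one observation if necessary. Run the tail step at level $\lambda$ on the first group. Clip the second group to $[a,b]$ and report
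\begin{equation}\label{eq:interval}
\big[\bar W-\wh r-\wh B_-,\ \bar W+\wh r+\wh B_+\big].
\end{equation}
Report $\mathbb R$ if the thresholds are undefined. This interval already satisfies (ii). The following refinement is needed only for (iv). Switching to a normal approximation once its error is under control is also the approach of \cite{dgg}.

\textbf{The final interval.} Use $n_1=\lfloor n/\log(n+8)\rfloor$ observations as a pilot, and let $n_2=n-n_1\ge n/2$. Run the tail step on the pilot at level $\lambda_1=\lambda+\log n$, obtaining $a_1,b_1,\wh B_\pm^1$. From the pilot order statistics compute
\[
\underline\sigma=\frac{X_{(\lceil n_1/3\rceil)}-X_{(\lceil2n_1/3\rceil)}}4,\qquad
\wh\eta=\frac{A_0(b_1-a_1)}{\underline\sigma\sqrt{n_2}}.
\]
The pilot \emph{passes} if these quantities are defined, $\wh\eta\le\delta/2$, and $\wh B_+^1+\wh B_-^1\le\underline\sigma/\sqrt n$. In that case clip the other $n_2$ observations to $[a_1,b_1]$. Let $\wh C_n$ be \eqref{eq:interval} with the bounds $\wh B^1_\pm$ and with
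\[
\wh r=\Phi^{-1}(1-\delta'/2)\,s/\sqrt{n_2},\qquad\delta'=\delta-\delta/(4n)-\wh\eta\ \ge\ \delta/4.
\]
Otherwise, $\wh C_n$ is the basic interval computed from the other $n_2$ observations.

\subsection*{Final remarks and future directions}

Under \eqref{eq:shape}, the limits of inference at each distribution are set by its clipped variance and its certifiable gap, and both can be learned from the data. The condition remains an assumption: it concerns a part of the tail that is not observed, as any way around \cite{bs} must. We have not optimized the constants. Two problems left open are the sharp constant when the variance is infinite, and a version for discrete data.

\appendix

\section{Proofs of the main results}

\subsection{Proof of Proposition \ref{prop:tail}}
\label{app:tail}

The variables $U_i=S(X_{(i)})$ are increasing uniform order statistics. By R\'enyi's representation, the variables $E_i=i\log(U_{i+1}/U_i)$ are independent standard exponentials; see \cite{bt} for its use with Hill's estimator. Let $\bar E_j$ be their average over block $j$. Put $Y_j=\sqrt{n_j}(1-\bar E_j)$ and $R_j=(Y_j)_+^2$, so that $\E R_j=c_j$. The gamma moment generating function gives
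\begin{equation}\label{eq:mgf}
\log\E e^{sY_j}\le s^2/2\quad(s\ge0),\qquad\log\E e^{-sY_j}\le s^2\quad(0\le s\le\sqrt{n_j}/2).
\end{equation}
Thus $\PP(R_j>y)\le e^{-y/2}$ and $\E R_j^l\le2^ll!$. It follows that $\log\E e^{s(R_j-c_j)}$ is at most $4s^2/(1-2s)$ for $0\le s<1/2$, and at most $4s^2$ for $s\le0$. Bernstein's inequality, combined with Doob's maximal inequality for the first bound, gives
\begin{equation}\label{eq:null}
\PP\Big(\max_{r<J}\sum_{j\le r}(R_j-c_j)>4\sqrt{J\lambda}+2\lambda\Big)\le e^{-\lambda},\qquad
\PP\Big(\sum_{j\le r}(R_j-c_j)<-4\sqrt{J\lambda}\Big)\le e^{-\lambda},
\end{equation}
the second for each fixed $r<J$.

Next, $\PP(U_i\le u)=\PP(\mathrm{Bin}(N,u)\ge i)$. Since $k\ge8\lambda$ and $Np\ge128\lambda$, binomial tail bounds show that each of the following four statements fails with probability at most $e^{-\lambda}$:
\begin{equation}\label{eq:order}
U_M<p;\qquad U_M\ge p-4\sqrt{p\lambda/N};\qquad U_k\ge\frac k{2N};\qquad U_{2^jk}\le\frac{2^{j+1}k}N\ \text{ for all }0\le j\le J.
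\end{equation}
For the last two, use $\PP(U_k<k/(2N))\le e^{-k/6}$ and $\PP(U_i>2i/N)\le e^{-i/4}$.

When $U_M<p$ we have $\wh z>m$, and for $i+1<M$,
\begin{equation}\label{eq:spacing}
H_i=i\int_{X_{(i+1)}}^{X_{(i)}}\gamma_{\wh z}(y)h(y)\,dy,\qquad E_i=i\int_{X_{(i+1)}}^{X_{(i)}}h(y)\,dy.
\end{equation}

\textbf{1. Validity.} Assume that $U_M<p$, that $U_k\le2k/N$, and that the first event in \eqref{eq:null} does not occur. Let $g_0=\inf_{\wh z<y\le b}\gamma_{\wh z}(y)$. By \eqref{eq:spacing}, $\bar H_j\ge g_0\bar E_j$ for all $j$. If $g_0>0$, this gives $T(g_0)\le\max_r\sum_{j\le r}(R_j-c_j)$, so $\wh g\ge g_0$. The same conclusion is trivial if $g_0=0$.

We may assume $\wh g<1$. By \eqref{eq:shape}, $\gamma_{\wh z}\le g:=(1+\wh g)/2$ on $(b,x^*)$. Hence $S(y)\le U_k\{(b-\wh z)/(y-\wh z)\}^{1/g}$ for $y>b$, and
\[
\int_b^\infty S\le U_k(b-\wh z)\frac g{1-g}\le\wh B.
\]

\textbf{2. Power.} Assume all four statements in \eqref{eq:order}, and that $\bar E_j\ge1/2$ for all $j$. By \eqref{eq:mgf}, the last condition fails with probability at most $\sum_je^{-n_j/8}\le2e^{-\lambda}$. Since $t\ge16\lambda/N$, we have $m<\wh z\le z_t$.

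Now let $g=1-\kappa(t)/2$. Define $f(u)=(g-\bar\gamma_{z_t}(q(u)))_+$ for $u<p-\sqrt{pt}$, and $f(u)=0$ otherwise. This function is nonincreasing, bounded by one, and satisfies $\int f^2\ge t$. Put $u_j=4n_j/N$ and $d_j=\sqrt{n_j}f(u_j)/2$. Since $2u_{J-1}>p$ and $u_0\le t/2$,
\begin{equation}\label{eq:energy}
\|d\|^2:=\sum_jd_j^2=\frac N{16}\sum_ju_jf(u_j)^2\ge\frac N{16}\int_{u_0}^pf^2\ge\frac{Nt}{32}.
\end{equation}
Let $r$ be the last index with $d_r>0$; it is not random. For $j\le r$ and $i$ in block $j$, we have $X_{(i+1)}\ge q(u_j)>z_t$. Also $\gamma_{\wh z}\le\gamma_{z_t}$ on $(z_t,x^*)$. So \eqref{eq:spacing} gives $\bar H_j\le(g-f(u_j))\bar E_j\le g(1-f(u_j))\bar E_j$, and therefore
\begin{equation}\label{eq:shift}
\sqrt{n_j}\,(1-\bar H_j/g)\ge Y_j+d_j\qquad(j\le r).
\end{equation}

The variables $\Delta_j=(Y_j+d_j)_+^2-R_j$ are independent, and $\Delta_j\ge\frac14d_j^2\one\{Y_j\ge-d_j/2\}$. The probability that $Y_j<-d_j/2$ is at most $e^{-d_j^2/16}$ by \eqref{eq:mgf}. It is also at most $1/2$, because the median of a gamma law is below its mean. Hence
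\[
\E e^{-\Delta_j}\le\min\Big\{\tfrac12\big(1+e^{-d_j^2/4}\big),\ 2e^{-d_j^2/16}\Big\}\le e^{-cd_j^2}.
\]
By Markov's inequality, $\sum_{j\le r}\Delta_j\ge c\|d\|^2-\lambda$ with probability at least $1-e^{-\lambda}$. Together with \eqref{eq:null}, \eqref{eq:energy} and \eqref{eq:shift}, this shows that outside an event of total probability $8e^{-\lambda}$,
\[
T(g)\ge cNt/32-\lambda-4\sqrt{J\lambda}>4\sqrt{J\lambda}+2\lambda,
\]
provided $C$ is large. Thus $\wh g\le g$. Finally, $b-\wh z\le q(k/(2N))-m$, so Lemma \ref{lem:clip}(b) gives
\[
\wh B\le\frac{16}{\kappa(t)}\cdot\frac k{2N}\Big(q\Big(\frac k{2N}\Big)-m\Big)\le\frac{16\,\tau(q(\tau)-m)}{\kappa(t)}.
\]
This proves the proposition. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:main}}

\textbf{1. Coverage.} If $W$ is $X$ clipped to a fixed interval $[a,b]$, then
\[
\mu=\E W+\E(X-b)_+-\E(a-X)_+.
\]
Apply Proposition \ref{prop:tail}(a) to both tails, and apply \eqref{eq:eb} conditionally on the first group. The basic interval then fails with probability at most $10e^{-\lambda}=\delta/4$.

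Suppose that the pilot thresholds are defined. Then $n_1\ge512\lambda_1$, and the two order statistics defining $\underline\sigma$ lie in $[a_1,b_1]$. By Hoeffding's inequality, except with probability $2e^{-\lambda_1}$, $P$ puts mass at least $1/8$ above the larger and at least $1/8$ below the smaller. The variance of $X$ clipped to $[a_1,b_1]$ is then at least $\underline\sigma^2$. Hence, except with probability $8e^{-\lambda_1}\le\delta/(4n)$, the pilot gives correct bounds $\underline\sigma$ and $\wh B^1_\pm$.

Condition on such a pilot. If it passes, \eqref{eq:be} bounds the error probability by $\delta'+\wh\eta=\delta-\delta/(4n)$. If it does not, the error probability is at most $\delta/4$. So $\wh C_n$ is honest.

\textbf{2. Length.} We may assume $\kappa_\pm(t)>0$. For large $C$, the basic interval has $N\ge n/5$, and the hypotheses of Proposition \ref{prop:tail}(b) hold. Let $v=4\lambda/n\le\tau$.

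In either branch, the third statement of \eqref{eq:order}, for both tails, places the clipping interval inside $[-q_-(v),q_+(v)]$. Clipping is $1$-Lipschitz, so $\sigma_W^2\le V(v)$. By Lemma \ref{lem:clip}(a), the clipping interval has length at most $\sqrt{2V(v)/v}$. Then \eqref{eq:sd} gives $s\le C\sqrt{V(v)}$. In both branches, therefore,
\[
\wh r\le C\sqrt{vV(v)}\le C\rho_P(\tau,t),
\]
by Lemma \ref{lem:clip}(b).

If the pilot passes, then $\wh B_+^1+\wh B_-^1\le\underline\sigma/\sqrt n\le\sqrt{V(v)/n}\le C\rho_P(\tau,t)$. Otherwise, Proposition \ref{prop:tail}(b) gives $\wh B_++\wh B_-\le16\rho_P(\tau,t)$. The exceptional probabilities add up to at most $4e^{-\lambda_1}+17e^{-\lambda}\le\delta$. This proves (ii).

\textbf{3. An interval tailored to $P$.} Take $t=\tau$, and assume $\kappa_\pm(\tau)>0$. Use the basic interval, but in each tail replace the test defining $\wh g$ by
\[
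T_P(g)=\sum_jd_j\sqrt{n_j}\,(1-\bar H_j/g),\qquad\wh g=\sup\{g>0:T_P(g)\le\sqrt{2\lambda}\,\|d\|\},
\]
where the $d_j$ are computed from $P$ as in Section \ref{app:tail}.

Under any law in $\Rp$, we have $T_P(g_0)\le\sum_jd_jY_j$ when $U_M<p$ and $g_0>0$. By \eqref{eq:mgf}, this sum exceeds $\sqrt{2\lambda}\|d\|$ with probability at most $e^{-\lambda}$. So Proposition \ref{prop:tail}(a) still holds, and the interval is honest.

Under $P$, \eqref{eq:shift} gives $T_P(1-\kappa(\tau)/2)\ge\sum_jd_jY_j+\|d\|^2$. By \eqref{eq:mgf} with $s=d_j/4$, the right side is at least $\|d\|^2/2$ except with probability $e^{-\|d\|^2/16}$. If $n\ge CL/\tau$, then \eqref{eq:energy} gives $\|d\|^2\ge16\lambda$, so that $\|d\|^2/2>\sqrt{2\lambda}\|d\|$. Thus Proposition \ref{prop:tail}(b) holds without the term $\sqrt{J\lambda}$. Step 2 now gives the upper bound in (i).

\textbf{4. Efficiency.} Apply Proposition \ref{prop:tail} to the pilot with $\tau=t=C\log^2n/n=o(p_n)$. By Lemma \ref{lem:origin}(c), $\kappa_\pm(t)$ is bounded away from zero. Also $|q_\pm(u)|=O(u^{-1/r})$. With probability tending to one,
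\[
\wh B^1_\pm=O(t^{1-1/r})=o(n^{-1/2}),\qquad b_1-a_1=O(n^{1/r})=o(\sqrt n).
\]
Since $P$ is atomless, $\underline\sigma$ is bounded away from zero in probability. So the pilot passes with probability tending to one, and $\delta'\to\delta$ in probability.

By \eqref{eq:order}, the mass outside $[a_1,b_1]$ tends to zero in probability. The same is then true of the conditional expectation of $(X-W)^2$ given the pilot. This gives $s\to\sigma$. The conditional mean of $X-W$ is $o_\PP(n^{-1/2})$ by Proposition \ref{prop:tail}(a). By Chebyshev's inequality, $\bar W$ differs from the unclipped mean of the last $n_2$ observations by $o_\PP(n^{-1/2})$. That mean is $\bar X_n+o_\PP(n^{-1/2})$, because $n_1=o(n)$. This proves (iv). \qed

\subsection{Proof of Proposition \ref{prop:modulus} and of the lower bound in (i)}

Call $[-m_-,m_+]$ the \emph{body}. Let $\mu_0$ be the conditional mean of $X$ on the body, and let $V_0=\E[(X-\mu_0)^2\one\{X\in\text{body}\}]$. Let $D$ be the larger of the two distances from $\mu_0$ to the conditional means of the tails.

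Multiplying the hazard rate on $(m,x^*)$ by a bounded nondecreasing function $r\ge1$ preserves \eqref{eq:shape}, because
\[
\gamma_z(y)/r(y)\le\psi(\gamma_z(x))/r(x)\le\psi\big(\gamma_z(x)/r(x)\big).
\]
This step, and every other construction below, also preserves $\Cp$.

\textbf{1. Moving mass to a tail.} Obtain $P_1$ by multiplying $P$ on $(m,\infty)$ by $p/(p-\sqrt{p\tau})$, and on the body by the constant that restores total mass one. The mass moved lies between $\sqrt{p\tau}$ and $2\sqrt{p\tau}$. The new upper $p$-quantile is $z_\tau$, the hazard rate beyond it is unchanged, and so is the left tail. Hence $P_1\in\Rp$, and $1-\Aff(P,P_1)\le\chi^2(P_1,P)\le8\tau$. Doing this for each tail gives
\[
\omega\ge\sqrt{p\tau}\,D.
\]

\textbf{2. Tilting the body.} We claim that $\omega\ge\sqrt{\tau V_0}$. If $V_0\le pD^2$, this follows from Step 1. Otherwise multiply $P$ on the body by $1+\sqrt{\tau/V_0}\,(x-\mu_0)$. This factor lies in $[1/2,3/2]$, since $|x-\mu_0|\le D$ on the body. The resulting law has $\chi^2$-distance $\tau$ from $P$, and its mean is larger by $\sqrt{\tau V_0}$.

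\textbf{3. Tilting a tail.} Let $w(u)=(q(u\vee\tau)-q(p/2))_+$, $\|w\|^2=\int_0^1w^2$ and $\varepsilon=\sqrt\tau/\|w\|$. Then $\varepsilon w\le1$. Multiply the hazard rate by the nondecreasing function $r(y)=1+\varepsilon w(S(y)/2)$. Since $\E(r(X)-1)^2=2\tau$, Lemma \ref{lem:affinity}(a) shows that the resulting law $P'$ is a neighbour. At $y=q(u)$ with $u\le p/2$, its survival function $S'$ satisfies
\[
\log\frac{S(y)}{S'(y)}=\varepsilon\int_u^pw(v/2)\frac{dv}v\ge\varepsilon w(u)\log2.
\]
Hence $S(y)-S'(y)\ge\varepsilon w(u)S(y)/2$, and
\[
\omega\ge\frac\varepsilon2\int_{q(p/2)}^{q(\tau)}\big(y-q(p/2)\big)S(y)\,dy=\frac{\sqrt\tau\,\|w\|}4.
\]
By Markov's inequality within the right tail, $q_+(p/2)-\mu_0\le2D$, and similarly on the left. The triangle inequality in $L^2$ now gives
\begin{equation}\label{eq:varlower}
\sqrt{\tau V(\tau)}\le\sqrt\tau\big(\sqrt{V_0}+4\sqrt p\,D+\|w_+\|+\|w_-\|\big)\le13\,\omega.
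\end{equation}

\textbf{4. Extending a tail.} It remains to bound $\tau(q(\tau)-m)/\kappa(\tau)$ by $C\omega$. If $\kappa(\tau)\ge1/16$, this follows from \eqref{eq:varlower} and Lemma \ref{lem:clip}(a). Otherwise fix $\kappa'\in(\kappa(\tau),1/16)$, and put
\[
z=z_\tau,\qquad g=1-2\kappa',\qquad f=(1-\kappa'-\bar\gamma_z)_+\ \text{ on }(z,x^*).
\]
The function $f$ is nondecreasing, and $\E[f(X)^2\one\{X>z\}]<\tau$ by the definition of $\kappa(\tau)$.

Set all local indices of $P$ to zero on $[x^*,\infty)$. Let $P_2$ agree with $P_1$ up to $z$, and let it have local index $\max\{\gamma_z,g\}$, seen from $z$, on $(z,\infty)$. Seen from $z'\ge z$, its index is
\[
\max\{\gamma_{z'}(y),\ g(y-z)/(y-z')\}.
\]
Both functions in the maximum satisfy \eqref{eq:shape}, hence so does the maximum. The mean of $P_2$ is finite by Lemma \ref{lem:origin}(a). Thus $P_2\in\Rp$.

On $(z,x^*)$, the hazard rate of $P_2$ is that of $P_1$ times $r=\min\{1,\gamma_z/g\}$. Wherever $\gamma_z<1$, \eqref{eq:shape} gives $1-\gamma_z\le2(1-\bar\gamma_z)$. Therefore
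\[
1-r=\frac{(1-\gamma_z-2\kappa')_+}g\le3f.
\]
Lemma \ref{lem:affinity}(b), applied to $P_1$ with $\varepsilon=18\tau$, gives $1-\Aff(P_1,P_2)\le90\tau$. By the triangle inequality for the Hellinger distance, $P_2$ is a neighbour of $P$.

The law $P_2$ is stochastically larger than $P$, and its hazard rate beyond $z$ is at most $1/(g(y-z))$. Consequently,
\[
\mu(P_2)\ge\E\big(X\wedge q(\tau)\big)+\tau(q(\tau)-z)\frac g{1-g}.
\]
On the other hand, multiply the hazard rate of $P$ beyond $q(\tau)$ by a large constant. This gives neighbours, since they share mass $1-\tau$ with $P$, and their means tend to $\E(X\wedge q(\tau))$. Hence
\begin{equation}\label{eq:taillower}
2\omega\ge\frac{7}{16}\cdot\frac{\tau(q(\tau)-z)}{\kappa'}.
\end{equation}

To replace $z$ by $m$, let $x=q(256\tau)$. Monotonicity of $f$ gives $f(x)<1/16$, so $\bar\gamma_z(x)>7/8$. By \eqref{eq:shape}, $\gamma_z(x)>3/4$. For small $c$, Lemma \ref{lem:origin}(b) applies with $\varepsilon=1/5$ and gives $q(\tau)-m\le\frac65(q(\tau)-z)$. Let $\kappa'\downarrow\kappa(\tau)$ in \eqref{eq:taillower}. The left tail is treated in the same way, and the proposition follows.

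\textbf{5. From neighbours to intervals.} Suppose that $\widetilde C_n$ is honest and has length at most $r_0$ with $P^{\otimes n}$-probability at least $1-\delta$. Suppose also that a neighbour $P'$ has $|\mu(P')-\mu(P)|>r_0$. The event $\{\mu(P')\in\widetilde C_n\}$ has probability at most $2\delta$ under $P$, and at least $1-\delta$ under $P'$. By the Cauchy--Schwarz inequality,
\[
e^{-400n\tau}\le\Aff(P,P')^n\le(1+\sqrt2)\sqrt\delta\le\delta^{1/9}.
\]
This is impossible if $n\tau<L/3600$. In that range $\ell_n(P)\ge\omega$, which proves the lower bound in (i). \qed

\subsection{Proof of Proposition \ref{prop:test} and of part (iii)}

Let $\theta:[1,\infty)\to[0,1]$ be nondecreasing and vanish on $[1,1/p]$. Let $P_\theta$ be the law on $[1,\infty)$ with hazard rate $(1+\theta(y))/y$. Its survival function is $e^{-\Theta(y)}/y$, where $\Theta(y)=\int_1^y\theta(v)\,dv/v$. Its left tail is that of $P_0$ and has a nondecreasing hazard rate, so $\kappa_-(t)\ge1/6$. If $\theta\not\equiv0$, then $P_\theta\in\Cp$.

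Suppose in addition that
\begin{equation}\label{eq:support}
\theta(y)\ge16/(py)\qquad\text{wherever }\theta(y)>0.
\end{equation}
Since $z_t\le2/p$, at these points $y>z_t$ and $\gamma_{z_t}\le\{(1-\theta/8)(1+\theta)\}^{-1}\le1-\theta/4$. Therefore
\begin{equation}\label{eq:positive}
\int\theta^2\,dP_\theta>16t\quad\Longrightarrow\quad\kappa_+(t)>0.
\end{equation}
The function $(1+\theta+\tilde\theta)y^{-2}e^{-\Theta-\tilde\Theta}$ is a probability density, so
\begin{equation}\label{eq:chi}
\int\frac{dP_\theta\,dP_{\tilde\theta}}{dP_0}=1+\int_1^\infty\theta\tilde\theta\,y^{-2}e^{-\Theta-\tilde\Theta}\,dy\le1+\int\theta\tilde\theta\,dP_0.
\end{equation}

We use the second moment method \cite{is}. If a mixture $Q$ of the laws $P_\theta^{\otimes n}$ satisfies $\int dQ^2/dP_0^{\otimes n}\le e^{L/5}$, then $Q(A)\le\delta^{2/5}<0.4$ by the Cauchy--Schwarz inequality. Put $K=\lfloor\log_8(np/16)\rfloor$, and let $C_1$ be a large absolute constant.

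\textbf{1. The case $K\le C_1L$.} Here $t_n\le CL/n$. Take $\theta=\one\{y\ge5n/L\}$, which satisfies \eqref{eq:support}. Then $\int\theta^2dP_\theta=\int\theta^2dP_0=L/(5n)$. The claim follows from \eqref{eq:positive} and \eqref{eq:chi}.

\textbf{2. The case $K>C_1L$.} Here $t_n\le C\sqrt{LK}/n$. Let $\zeta_1,\dots,\zeta_K$ be independent Bernoulli variables with mean $\pi=\sqrt{L/K}/21$, and put
\[
\theta_\zeta(y)=\sum_{j=1}^K\zeta_j2^{-j}\one\{y\ge n4^{-j}\},\qquad|\zeta|=\sum_j\zeta_j.
\]
Condition \eqref{eq:support} holds because $8^j\le np/16$. For an independent copy $\tilde\zeta$,
\[
n\int\theta_\zeta\theta_{\tilde\zeta}\,dP_0=\sum_i\zeta_ie_i,\qquad e_i:=\sum_j\tilde\zeta_j2^{-|i-j|}.
\]
We have $e_i\le3$ and $\sum_ie_i\le3|\tilde\zeta|$. Since $\exp(y)-1\le7y$ on $[0,3]$, the mixture $Q=\E P_{\theta_\zeta}^{\otimes n}$ satisfies
\[
\int\frac{dQ^2}{dP_0^{\otimes n}}\le\E\exp\Big(\sum_i\zeta_ie_i\Big)\le\E\exp(21\pi|\tilde\zeta|)\le\exp(42\pi^2K)\le e^{L/5}.
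\]
For large $C_1$, Chebyshev's inequality gives $\PP(|\zeta|\ge\pi K/2)\ge0.9$. So some $\zeta$ has both $|\zeta|\ge\sqrt{LK}/42$ and $P_{\theta_\zeta}^{\otimes n}(A)\le0.4/0.9<1/2$.

For this $\zeta$ and each $j$, $\Theta(n4^{-j})\le\sum_{i>j}2^{-i}(i-j)\log4\le\log4$. Hence
\[
\int\theta_\zeta^2\,dP_{\theta_\zeta}\ge\sum_j\zeta_j4^{-j}P_{\theta_\zeta}\big([n4^{-j},\infty)\big)\ge\frac{|\zeta|}{4n}.
\]
By \eqref{eq:positive}, $\kappa_+(ct_n)>0$. This proves Proposition \ref{prop:test}.

\textbf{3. Proof of (iii).} Take $\theta=\eta\one\{y>1/p\}$ and let $\eta\downarrow0$. Then $P_\theta\to P_0$ in total variation, while $\mu(P_\theta)\to\infty$. Honesty gives $P_0^{\otimes n}(\sup\widetilde C_n\ge R)\ge1-\delta$ for every $R$. Thus $A=\{|\widetilde C_n|<\infty\}$ has $P_0^{\otimes n}(A)\le\delta$, and Proposition \ref{prop:test} applies. \qed

\section{Auxiliary results}

\begin{lemma}\label{lem:clip}
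Let $P\in\Rp$.

(a) For $\tau\le p$ and $1<r\le2$,
\[
\sum_\pm(q_\pm(\tau)-m_\pm)\le q_+(\tau)+q_-(\tau)\le\sqrt{2V(\tau)/\tau},\qquad\sqrt{\tau V(\tau)}\le\sqrt2\,v_r\tau^{1-1/r}.
\]

(b) If $\kappa(t)>0$, then $u\mapsto u(q(u)-m)$ is nondecreasing on $(0,t]$. If $\kappa_\pm(t)>0$ and $v\le\tau\le t$, then $\sqrt{vV(v)}\le2\rho_P(\tau,t)$.
\end{lemma}

\begin{proof}
(a) We have $m_++m_-\ge0$, and the clipped variable $W$ has mass $\tau$ at each endpoint. This gives the first chain. By Markov's inequality, both endpoints lie within $v_r\tau^{-1/r}$ of $\mu$. If $w_0$ is the clipped value of $\mu$, then $|W-w_0|\le\min\{|X-\mu|,2v_r\tau^{-1/r}\}$. So $V(\tau)\le v_r^r(2v_r\tau^{-1/r})^{2-r}$.

(b) If $\bar\gamma_{z_t}(q(t))\ge1$, then for every $\kappa>0$ the expectation defining $\kappa(t)$ is less than $t$. Hence $\kappa(t)>0$ implies $\gamma_m\le\gamma_{z_t}<1$ almost everywhere beyond $q(t)$. So $(x-m)S(x)$ is nonincreasing there, which is the first claim. It follows that
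\[
\E\big(X\wedge q(v)-q(\tau)\big)_+^2\le\tau^2(q(\tau)-m)^2\int_0^\tau\frac{du}{(u\vee v)^2}\le\frac{2\tau^2(q(\tau)-m)^2}v.
\]
Thus $\sqrt{vV(v)}\le\sqrt{vV(\tau)}+\sqrt2\sum_\pm\tau(q_\pm(\tau)-m_\pm)\le2\rho_P(\tau,t)$.
\end{proof}

\begin{lemma}\label{lem:origin}
Let $P\in\mathcal R_{p_0}$ and $m_0=q(p_0)\le z<x^*$.

(a) There are $g<1$ and $x_0\in(z,x^*)$ such that $\gamma_z\le g$ on $(x_0,x^*)$.

(b) Let $0<\varepsilon\le1/5$ and $z<x<x^*$. If $\gamma_z(x)\ge3/4$ and $S(x)<(\varepsilon/2)^4S(z)$, then $z-m_0<\varepsilon(x-z)$.

(c) There is $c_P>0$ such that the gap, computed with any $p\le p_0$, satisfies $\kappa(t)\ge c_P$ for $t\le c_Pp$.
\end{lemma}

\begin{proof}
(a) Suppose that $\gamma_z\ge1$ everywhere. Then $(x-z)S(x)$ is nondecreasing on $(z,x^*)$, which forces an atom at $x^*$ or an infinite mean. So $\gamma_z(x_0)<1$ for some $x_0$, and \eqref{eq:shape} gives the claim.

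(b) Otherwise $z'=z-\varepsilon(x-z)\ge m_0$, and $\gamma_{z'}(x)=\gamma_z(x)/(1+\varepsilon)\ge5/8$. By \eqref{eq:shape}, $\gamma_{z'}\ge1/4$ on $(z,x)$. Integrating the hazard rate gives $S(z)/S(x)\le((1+\varepsilon)/\varepsilon)^4\le(2/\varepsilon)^4$, a contradiction.

(c) Take $g$ and $x_0$ from (a), with origin $m_0$. Choose $\varepsilon\le1/5$ so that $g'=\max\{3/4,(1+\varepsilon)g\}<1$, and let $\eta=\min\{S(x_0),\frac12(\varepsilon/2)^4\}$. Suppose that $0<S(x)<\eta p$. By (b), either $\gamma_{z_t}(x)<3/4$, or $\gamma_{z_t}(x)\le(1+\varepsilon)\gamma_{m_0}(x)$. In both cases $\gamma_{z_t}(x)\le g'$. Now \eqref{eq:gap} gives $\kappa(t)\ge1-g'-\sqrt{t/(\eta p)}$.
\end{proof}

\begin{lemma}\label{lem:affinity}
Let $P\in\Rp$. Let $P'$ agree with $P$ on $(-\infty,m]$ and have hazard rate $rh$ on $(m,x^*)$. Expectations below are restricted to $\{X>m\}$.

(a) If $r\ge1$, then $1-\Aff(P,P')\le\frac12\E(r(X)-1)^2$.

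(b) If $1-f\le r\le1$, where $f\ge0$ is nondecreasing and $\E f(X)^2\le\varepsilon\le p$, then $1-\Aff(P,P')\le5\varepsilon$.
\end{lemma}

\begin{proof}
Let $S'$ be the survival function of $P'$. On $(m,x^*)$, the function $\sqrt{SS'}$ decreases from $p$ to $0$ with derivative $-\frac12(1+r)h\sqrt{SS'}$. Also $\Aff(P,P')=1-p+\int_m^{x^*}\sqrt r\,h\sqrt{SS'}$. Therefore
\[
1-\Aff(P,P')=\frac12\int_m^{x^*}(1-\sqrt r)^2\,h\sqrt{SS'}.
\]
Part (a) follows from $S'\le S$. In (b), monotonicity gives $f\le\sqrt{\varepsilon/S}$, so
\[
\log\frac{S'(x)}{S(x)}\le\int_m^xfh\le2\sqrt{\varepsilon/S(x)}.
\]
Thus $S'\le e^2S$ up to $q(\varepsilon)$, and $S'\le e^2\varepsilon$ afterwards. The first range contributes at most $e\varepsilon/2$. The second contributes at most $\frac12e\sqrt\varepsilon\int_{q(\varepsilon)}^{x^*}h\sqrt S=e\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
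(a) The distribution function $F_Y$ and the survival function of a log-concave law are log-concave. So $Y$ and $-Y$ have nondecreasing hazard rates, and all their local indices are nonincreasing.

For the right tail of $e^Y$, and for both tails of its symmetrization, $xh(x)=h_Y(\log x)$ is nondecreasing on $x>0$. Thus $\gamma_0$ is nonincreasing, and so is $\gamma_z$ for every $z\ge m>0$. For the left tail of $e^Y$, the function $\log F_Y(\log x)$ is concave, so $-e^Y$ has a nondecreasing hazard rate. In each listed family, the density of $\log|X|$ is log-concave by inspection.

(b) Put $\varepsilon=(1-\xi)/3$, and choose $p$ so small that $|(1/h)'-\xi|\le\varepsilon$ on $[m,x^*)$. Let $m\le z<x<y<x^*$. Integrating $(1/h)'$ from $z$ to $x$ gives $\gamma_z(x)\ge\xi-\varepsilon$. Integrating from $x$ to $y$ gives
\[
\gamma_z(y)\le\frac{(x-z)\gamma_z(x)+(y-x)(\xi+\varepsilon)}{y-z}\le\max\{\gamma_z(x),\xi+\varepsilon\}.
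\]
Since $\xi+\varepsilon=(1+\xi-\varepsilon)/2\le(1+\gamma_z(x))/2$, condition \eqref{eq:shape} holds.
\end{proof}

\end{document}
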